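# Nearly Quadratic Lower Bounds for Disjoint Monotone Paths on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Holt and Klee provides $d$ vertex-disjoint monotone paths from the source to the sink of any $d$-polytope directed by a linear function in general position. Avis and Kaluzny gave an algorithm to compute these paths, and found in experiments that they are usually short. We show that they cannot always be chosen short. For every large $d$ we construct a simple $d$-polytope with at most $2d$ facets on which, in every family of $d$ disjoint monotone paths, all but $O(\log d)$ of the paths have length $\Omega(d^2/\log^2 d)$. The Hirsch bound for such a polytope is at most $d$. We also show that a bound of the form $f(d)\,n$ on the longest of the paths, for polytopes with $n$ facets, requires $f$ to be at least exponential. If simplicity is not required, the examples can be given a monotone source-to-sink path of length two, so the bounds are caused by disjointness.

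## 1 Introduction

Let $P$ be a $d$-polytope with $n$ facets. It is *simple* if each vertex lies on exactly $d$ facets. A linear function $c$ is in *general position* if no two vertices of $P$ have the same value. Directing each edge towards larger $c$ gives a digraph $D_c(P)$ with one source and one sink. Its directed paths are the *monotone paths*, and the length of a path is its number of edges. Paths from source to sink are *disjoint* if they share no other vertex. The study of their lengths was motivated by the simplex method and by the following conjecture.

**Conjecture 1 (Strict Monotone Hirsch Conjecture [12])** *Some monotone path from source to sink has length at most $n-d$.*

Santos [11] disproved the Hirsch Conjecture, and with it Conjecture 1, since a projective transformation turns any two vertices into source and sink. The published counterexamples exceed the bound by about five percent; see [9] and the account in [2]. While working on Conjecture 1, Holt and Klee showed that there are always many paths.

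**Theorem 1 (Holt-Klee Condition [4])** *If $c$ is in general position on a $d$-polytope $P$, then $D_c(P)$ has $d$ disjoint paths from source to sink.*

Avis and Kaluzny [1] compute these paths by pivoting and augmentation. They report that the paths are typically short, and that the last few are much more expensive to find than the first few. It is natural to ask whether a better algorithm could always return paths of length linear in $n$. We know of no published lower bound for this question beyond those for a single path. Exponential lower bounds are known for restricted kinds of paths, such as combinatorial segments [7] and coherent paths [2], but the paths of Theorem 1 need not be of these kinds.

In this paper we answer the question in the negative.

**Theorem 2** *Let $k\ge2$, $m\ge1$ and $d\ge5k+2$ be integers. There are a simple $d$-polytope $P$ with at most $d+km+20k2^k$ facets, a linear function $c$ in general position, and a set $S$ of $10k$ vertices other than the source and sink, such that every monotone path from source to sink that avoids $S$ has length at least $2^{k-1}m$.*

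In any family of disjoint paths at most $10k$ meet $S$, so all the others are long. The choice $m=2^k$ gives the nearly quadratic bound. The proof has three ingredients:

- a wedge that raises the dimension, and hence the number of paths, while $S$ stays small;
- $k$ groups of $m$ facets, which a path is made to cross again and again;
- a binary counter that prevents a path from avoiding the crossings by staying on one of these facets.

The wedge is a variant of those of Klee and Walkup [6] and Rörig and Ziegler [10]. Binary counters are familiar from lower bounds for particular pivot rules [5, 3]. Here the counter has to control every monotone path between two given edges.

Section 2 describes the wedge, and Section 3 the polytope to which it is applied. In Section 4 we analyse the paths of that polytope. Section 5 proves Theorem 2 and gives its consequences.

## 2 From a Shadow Path to Disjoint Paths

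Our intermediate objective functions will have ties. A *weak path* is a walk along edges on which $c$ never decreases. If $c$ is not constant on an edge, the *top* and *bottom* of the edge are its endpoints with larger and smaller value. The next proposition reduces our task to finding two edges that lie on one shadow path and are far apart.

**Proposition 1** *Let $K$ be an $r$-polytope with $n_K$ facets, and let $c,h$ be linear functions. Let $e,e'$ be edges, each lying on exactly $r-1$ facets, such that $c$ is constant on neither and is smaller on $e$ than on $e'$. Suppose that:*

*(i) $e$ and $e'$ are the faces maximizing $h+\mu c$ and $h+\mu'c$, for some reals $\mu,\mu'$;*

*(ii) every weak path from the top of $e$ to the bottom of $e'$ has length at least $L$.*

*Then for every $d>r$ there are a simple $d$-polytope with at most $n_K+d-r+5$ facets, an objective in general position, and a set $S$ of $2r-2$ vertices other than the source and sink, such that every monotone source-to-sink path avoiding $S$ has length at least $L$.*

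**Proof.** Add a constant to $h$ so that $h>0$ on $K$. Choose points $p,p'$ in the relative interiors of $e,e'$. For large $\Lambda$, let $K'$ be the part of $K$ where

$$\Lambda(c-c(p))+h-h(p)\ge0,\qquad \Lambda(c(p')-c)+h-h(p')\ge0 .$$

The first hyperplane meets $K$ only where $c=c(p)+O(1/\Lambda)$. By (i), the first inequality implies $(\Lambda-\mu)(c-c(p))\ge0$, and $p$ is the unique minimizer of $c$ on $K'$. It is a simple vertex. The slope $\sigma=dh/dc$ is $-\mu$ along $e$ and $-\Lambda$ along the other $r-1$ edges at $p$, so it is largest along $e$.

For large $C$ put

$$\ell=C(c-c(p))+h/2-h(p),\qquad \ell'=C(c(p')-c)+h/2-h(p').$$

The part of $K'$ where $\ell\le h$ shrinks to $p$ as $C$ grows. Hence the hyperplanes $\ell=0$ and $\ell=h$ cut only the edges at $p$. They cut an edge of slope $\sigma$ where $c-c(p)$ equals

$$\frac{h(p)}{2C+\sigma}\qquad\text{and}\qquad\frac{3h(p)}{2C-\sigma}$$

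respectively. So among these edges, $e$ meets $\ell=0$ at the smallest value of $c$ and meets $\ell=h$ at the largest. The situation at $p'$ is symmetric, with $c$ reversed.

Let $\theta=\min(h,\ell,\ell')$ and

$$P_0=\Big\{(\xi,y):\ \xi\in K',\ y\in\mathbb R^{d-r},\ y\ge0,\ \textstyle\sum_i y_i\le\theta(\xi)\Big\},$$

with objective $c(\xi)$. This is a $d$-polytope given by at most $n_K+d-r+5$ inequalities. The linear pieces of $\theta$ subdivide $K'\cap\{\theta\ge0\}$ into three cells.

Every edge of $P_0$ projects into the graph of this subdivision. Indeed, suppose that $\xi$ is in the relative interior of a face $F$ of the subdivision with $\dim F\ge2$. Then $(\xi,y)$ is in the relative interior of the convex set $\{(\xi',y\,\theta(\xi')/\theta(\xi)):\xi'\in F\}\subseteq P_0$, or of $F\times\{0\}$ if $\theta(\xi)=0$. So it lies on no edge.

Over $\ell=0$ there are exactly $r$ vertices of $P_0$, and each satisfies exactly $d$ of the inequalities with equality. The one over $e$ is the unique minimizer of $c$. Put the other $r-1$ in $S$, and do the same over $\ell'=0$.

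Consider a weak path from the minimizer to the maximizer that avoids $S$. Its projection starts along $e$. It cannot turn on reaching $\ell=h$, since $c$ decreases along the other edges there. So it passes through the top of $e$, and by symmetry through the bottom of $e'$. Between these vertices the subdivision agrees with $K$, and each edge of $P_0$ projects into a single edge of $K$. The path therefore has length at least $L$.

Finally, perturb the right-hand sides and the objective slightly, to get a simple polytope and an objective in general position. Each new vertex is close to a vertex of $P_0$, and monotone paths give weak paths of $P_0$ that are no longer. The minimizer, the maximizer and the vertices of $S$ are nondegenerate, so each corresponds to exactly one new vertex. □

## 3 Building the Polytope: Walls and Floors

### 3.1 The schedule

For $B\subseteq\{1,\dots,k\}$ let $\nu(B)=\sum_{i\in B}2^{k-i}$, and write $B_{<j}$ for the set of elements of $B$ smaller than $j$. The *rounds* are the $2^{k-1}$ sets $B$ containing $k$, in increasing order of $\nu(B)$. Round $B$ consists of the *calls* $(B,j)$, $j\in B$, in increasing order of $j$. We say that $j$ is the *index* of the call. There are $N=(k+1)2^{k-2}$ calls, which we number $0,\dots,N-1$.

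To the call $(B,j)$ we attach the function

$$\Delta(x)=3\sum_{i\in B_{<j}}x_i+\sum_{i>j}(2-x_i).$$

Table 1 shows the case $k=3$.

| Round | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| $\{3\}$ | | | $0$ |
| $\{2,3\}$ | | $2-x_3$ | $3x_2$ |
| $\{1,3\}$ | $4-x_2-x_3$ | | $3x_1$ |
| $\{1,2,3\}$ | $4-x_2-x_3$ | $3x_1+2-x_3$ | $3x_1+3x_2$ |

Table 1: The eight calls and their functions $\Delta$

We work in the box

$$0\le t\le10N,\qquad x\in[0,3]^k,\qquad v\in[-2,2]^k .$$

Call number $q$ occupies the part where $\tau=t-10q$ lies in $[0,10]$. Fix $\varepsilon>0$, sufficiently small in terms of $k$, and put $\delta=\varepsilon(4\Delta-1)$. In particular $|\delta|<1/2$ on the box. During the call $(B,j)$ define

$$H_j=\min\big(2,\ \max(4-\tau,\ \delta,\ \tau-7)\big),\qquad R_j=\frac{H_j-\varepsilon}{2-\varepsilon}.$$

Let $W_j$ equal $1$ for $\tau\le1$ and for $\tau\ge6$, equal $-1$ for $2\le\tau\le5$, and be linear in between. For $i\ne j$ put $H_i=2$, $R_i=1$ and $W_i=1$. These functions are continuous on the whole box. The hypersurfaces $x_i=H_i$, $x_i=R_i$ and $v_i=W_i$ are the *walls*.

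The walls bend only on the *slices* $g=0$, where $g$ is one of the seven affine functions

$$\tau-1,\quad\tau-2,\quad\tau-4+\delta,\quad\tau-5,\quad\tau-6,\quad\tau-7-\delta,\quad\tau-9$$

of some call. The two slices of a call that involve $\delta$ are *tilted*. The slices are pairwise disjoint in the box and cut it into *slabs*.

Let $a\ge0$ be a convex piecewise linear function on $[-2,2]$ with $m$ pieces. Its breakpoints, called *creases*, are to lie in $(-1,1)$. For small $\lambda>0$, the *floor* of index $i$ is given by the $m$ inequalities

$$x_i\ge\lambda a(v_i).$$

Informally, a path rests at $x_j=2$, $v_j=1$. If $\Delta=0$ during a call of index $j$, the walls push $x_j$ to the floor, and $W_j$ then carries $v_j$ across its $m$ facets. The path can save this expense by stopping at a crease and staying on the floor. But then $\Delta$ vanishes for a call of larger index, and the same choice arises again.

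### 3.2 The polytope

Let $G_j$ be the set of functions $g$ belonging to calls of index $j$. Put $M_j=2\sum_{g\in G_j}|g|$ and

$$f_{j1}=|x_j-H_j|+M_j,\qquad f_{j2}=|x_j-R_j|+M_j,\qquad f_{j3}=|v_j-W_j|+M_j .$$

Outside a given call, the two tilted functions of that call have the same sign. Their terms in $\delta$ therefore cancel in $M_j$.

**Lemma 1** *Each $f_{js}$ is convex on the box and has at most $2(|G_j|+1)$ linear pieces. A segment on which all the $f_{js}$ are affine lies in one slab and crosses no wall.*

**Proof.** Each of $x_j-H_j$, $x_j-R_j$ and $v_j-W_j$ is an affine function plus $\sum_{g\in G_j}\gamma_g|g|$, with $|\gamma_g|\le1$. Call it $\phi$. Both $\pm\phi+\sum|g|$ are convex, and $f_{js}$ is their maximum plus $\sum|g|$. So $f_{js}$ is convex, and its pieces are cut out by its wall and the slices from $G_j$. If it is affine on a segment, then so is each convex summand $|g|$, and hence so are $\phi$ and $|\phi|$. Thus neither $g$ nor $\phi$ changes sign on the segment. □

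Choose $Z$ larger than the maximum of $\sum f_{js}$ on the box. Let $K$ be the set of points $(t,x,v,z)$, $z\in\mathbb R^{3k}$, such that $(t,x,v)$ lies in the box and

$$x_i\ge\lambda a(v_i),\qquad z_{js}\ge f_{js}(t,x,v),\qquad \sum z_{js}\le Z$$

for all $i,j,s$. This is a polytope of dimension $5k+1$. Since $\sum_j|G_j|=7N$, it has at most

$$2+3k+km+6(7N+k)+1=km+42N+9k+3\tag{1}$$

facets. With $\rho=1/(1000N)$, put

$$c=t-\rho\sum_j(z_{j1}+2z_{j2}+z_{j3}+2v_j),\qquad h=-\sum_j(2z_{j1}+z_{j2}+z_{j3}).$$

Let $e$ and $e'$ be the segments on which every $x_j=2$, every $v_j=1$ and $z=f$, with $t\in[0,1]$ and $t\in[10N-1,10N]$ respectively.

**Lemma 2** *The segments $e,e'$ are edges of $K$ and satisfy all the hypotheses of Proposition 1 except possibly (ii).*

**Proof.** For $0\le t\le1$ we have $\sum M_j=\text{const}-14Nt$. Take $\mu=-56N/(1+56N\rho)$. On this slab $h+\mu c$ equals a constant, minus a positive combination of the differences $z_{js}-f_{js}$, minus

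$$\sum_j\Big[(2+\mu\rho)|x_j-2|+(1+2\mu\rho)|x_j-1|+(1+\mu\rho)|v_j-1|+2\mu\rho v_j\Big].$$

Since $|\mu\rho|<0.06$, its maximum on the slab is attained exactly on $e$. The line of $e$ leaves $K$ at $t=0$ and at the slice $t=1$. By convexity, $e$ is the maximizing face of $K$. The same argument applies to $e'$, with $\mu'=56N/(1-56N\rho)$.

For each $j$, these edges lie on two facets for $z_{j1}$, one for $z_{j2}$ and two for $z_{j3}$, which makes $5k$ in all. On $e\cup e'$ the function $c$ equals $t-4\rho\sum M_j$ plus a constant. This is increasing in $t$, because $56N\rho<1$. □

## 4 Description of the Monotone Paths

This section proves hypothesis (ii).

**Proposition 2** *For all sufficiently small $\lambda>0$, every weak path in $K$ from the top of $e$ to the bottom of $e'$ has length at least $2^{k-1}m$.*

### 4.1 Passing to flat floors

Suppose that shorter weak paths exist for arbitrarily small $\lambda$, and attach $e$ and $e'$ to them.

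An edge that starts where $z=f$ either keeps $z=f$ or is parallel to a $z$-axis. In the second case $c$ decreases. So $z=f$ along the whole path, and we may forget $z$ and view the path in the box. There

$$c=t-\rho\Phi,\qquad \Phi=\sum_j\Big(|x_j-H_j|+2|x_j-R_j|+|v_j-W_j|+2v_j+4M_j\Big).$$

By Lemma 1, each edge lies in one slab and crosses no wall. It lies on $2k$ independent hyperplanes among the slices, the walls, and the facets of the box and floors. Otherwise all the $f_{js}$ would be affine on a feasible two-dimensional neighbourhood of one of its points, and it would not be an edge. Two facets of the same floor meet only at a crease.

Let $\lambda\to0$ along a sequence for which the vertices converge and the number of edges, their slabs and their hyperplanes stay the same. Discard the edges that shrink to points. The limit is a polygonal curve $\Gamma$ along which $c$ never decreases. It has fewer than $2^{k-1}m$ segments besides $e$ and $e'$. Each segment lies in one slab, crosses no wall, and satisfies $2k$ equations from the following list, in which we count $t=0$ and $t=10N$ as slices:

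- the equation of a slice;
- $x_i=0$, $x_i=3$, $x_i=H_i$ or $x_i=R_i$;
- $v_i=-2$, $v_i=2$ or $v_i=W_i$;
- $v_i$ equals a given crease, allowed only when $x_i=0$.

If $x_i=0$ is among these $2k$ equations, then $v_i$ stays within one linear piece of $a$.

Say that a coordinate $x_i$ or $v_i$ is *bound* on a segment if one of its equations holds along the segment. Put $u(s)=|s-2|+2|s-1|$.

**Lemma 3** *If $x_i=0$ along a segment of $\Gamma$, then $v_i$ stays within one linear piece of $a$. The coordinate $v_i$ is bound unless the segment is parallel to the $v_i$-axis. Each segment in the call $(B,j)$ has one of the following types.*

**Type V:** *It is parallel to a $v_i$-axis, and $v_i$ decreases.*

**Type J:** *It is parallel to the $x_j$-axis and lies in a slice. The coordinate $x_j$ moves towards $R_j$, and the other $x_i$ are integers.*

**Type T:** *The coordinate $t$ increases, the $x_i$ with $i\ne j$ are constant, and $x_j$ is bound.*

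**Type I:** *Exactly one $x_i$ with $i\ne j$ varies, and it moves towards $1$. The coordinate $x_j$ is bound, and the segment lies in a hyperplane $t=\text{const}$ or in a tilted slice.*

**Type E:** *We have $x_j=0$, and $t$, $v$ and $\Delta$ are constant, with $\Delta\in\{1/4,1/2\}$. Only coordinates occurring in $\Delta$ vary, and the sum of their values $u(x_i)$ does not increase.*

**Proof.** Consider all the equations of the list that hold along the segment. For $i\ne j$, each of $x_i,v_i$ has at most one, and a bound $x_i$ is an integer. We have $R_j<H_j\le2$ when $H_j\ge0$, and $R_j<0$ otherwise. So $x_j$ has at most two equations, and has two only if $x_j=0$ and $H_j\in\{0,\varepsilon\}$. Similarly $v_j$ has two only if $x_j=0$ and $W_j$ is a crease.

Choose one equation for each bound coordinate. The remaining equations, which we call *extra*, amount to a slice, to $W_j$ being a crease, or to $H_j\in\{0,\varepsilon\}$. The first two never hold together. The third fixes $t$ in the slabs where $H_j$ depends on $\tau$, and says $\Delta\in\{1/4,1/2\}$ in those where $H_j=\delta$. Thus the extra equations, if any, are equivalent to one of the following:

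(a) $t=\text{const}$;

(b) a tilted slice;

(c) $\Delta=1/4$ or $\Delta=1/2$;

(d) both (a) and (c).

There is one extra equation in cases (a)–(c), and there are two in case (d). In (c) and (d) we have $x_j=0$, and some coordinate occurring in $\Delta$ is unbound, since $\Delta$ is not an integer.

It follows that all the equations are linearly independent. So there are exactly $2k$ of them, and they determine the line of the segment. This proves the first assertion. It also shows that the number of unbound coordinates equals the number of extra equations.

If $v_i$ is unbound, no equation involves it, so the segment is parallel to its axis. The slope of $\Phi$ in $v_i$ is $1$ or $3$, which gives Type V.

If $x_j$ is unbound, the segment is likewise parallel to its axis. The only possible extra equation is then a slice, so all other coordinates are bound. As $\Phi$ decreases in the direction of $R_j$, we have Type J.

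Otherwise $x_j$ and $v$ are bound, and at most two of the $x_i$ with $i\ne j$ vary.

If none varies, then $t$ does. Here $|d\Phi/dt|\le56N+14<1/\rho$, so $t$ increases. This is Type T.

If exactly one $x_i$ varies, some extra equation involves $t$, since otherwise the segment would be of the previous kind. Then $t$, and every term of $\Phi$ other than $u(x_i)$, changes by $O(\varepsilon)$ times the change in $x_i$. The implied constant depends only on $k$. The slopes of $u$ have absolute value at least $1$, so $u(x_i)$ must decrease when $\varepsilon$ is small. This is Type I.

If two vary, we are in case (d). One of them occurs in $\Delta$, and so does the other because $\Delta$ is constant. All terms of $\Phi$ except their two values of $u$ are constant. This is Type E. □

In particular $t$ can decrease only inside a tilted slice, so $\Gamma$ passes through the calls in order. Near $t=10q$ no extra equation holds, so $x$ is an integer vector there. We call it the *state*. The first and last states are $(2,\dots,2)$.

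### 4.2 A single call

**Lemma 4** *At every point of $\Gamma$ with $x_i>0$ we have $v_i=W_i$.*

**Proof.** The coordinate $v_i$ increases only while $v_i=W_i\in[-1,1]$. Since it starts and ends at $1$, it stays in $[-1,1]$. So the claim holds wherever $v_i$ is bound. A maximal run of segments parallel to the $v_i$-axis with $x_i>0$ would therefore begin and end at the same value $W_i$. This is impossible, because $v_i$ decreases along it. □

A call is *enabled* if its function $\Delta$ vanishes at the state in which the call begins. The next lemma shows by induction that every state lies in $\{0,1,2\}^k$.

**Lemma 5** *Suppose that the call $(B,j)$ begins with a state in $\{0,1,2\}^k$.*

*(a) Each $x_i$ ends at its initial value or at $1$, except that $x_j$ may end at any of $0,1,2$ if the call is enabled. For $i\ne j$, once $x_i\ge1$ it remains so throughout the call.*

*(b) If the call is enabled and $\Delta=0$ at its end, then $x_j=0$ at $\tau=13/2$.*

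*(c) If $x_j$ drops to $0$ from positive values, then $v_j=-1$ at that point.*

**Proof.** Throughout the call $x_j\le\max(H_j,0)$. This is preserved when $x_j$ is bound, and also when it moves towards $R_j$.

Suppose first that the call is not enabled. Then no term of $\Delta$ is negative, and some term is at least $1$. Segments of Type I preserve this, so Type E never occurs and $\Delta\ge1$ throughout. Hence $0<R_j<H_j$. The difference $x_j-R_j$ keeps its sign while $x_j$ is bound, and otherwise moves towards zero. The other $x_i$ move only towards $1$. This proves (a), and $x_j$ never drops to $0$.

Now suppose that the call is enabled. Let $Q$ be the set where $x_i\in[0,1]$ for $i\in B_{<j}$ and $x_i\in[1,2]$ for $i>j$. On $[0,3]$, the function $u(s)+3s$ is minimal exactly on $[0,1]$, and $u(s)-s$ exactly on $[1,2]$. So $\Delta+\sum u(x_i)$, summed over the coordinates occurring in $\Delta$, is minimal exactly on $Q$. A segment of Type E that starts in $Q$ therefore stays in $Q$. A segment of Type I also stays in $Q$, and does not decrease $\Delta$.

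Thus $\Gamma$ stays in $Q$ during the call, and $\Delta$ never decreases. On a segment of Type E we have $\Delta\le1/2$, so the moving coordinates are at distance at least $1/2$ from $1$. This proves (a).

If $\Delta=0$ at the end, then $\Delta=0$ throughout. So $H_j=-\varepsilon$ at $\tau=13/2$, which proves (b).

For (c), note that $H_j\le\varepsilon$ at the point in question, so $\tau\ge4-\varepsilon$. Suppose that $\tau>5$ there. For $\tau\ge5$ we have $H_j=\min(2,\max(\delta,\tau-7))$. This never decreases along $\Gamma$, since $\delta$ does not decrease and $\tau=7+\delta$ on the only tilted slice in this range. So $x_j$ does not decrease while it is bound, and the drop occurs on a segment of Type J.

On that segment $0<H_j\le\varepsilon$ and $\Delta$ is an integer. Hence $\Delta=0$ and $7<\tau\le7+\varepsilon$. No slice passes through such a point, a contradiction. Therefore $4-\varepsilon\le\tau\le5$, where $W_j=-1$. Now (c) follows from Lemma 4 and continuity. □

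### 4.3 Counting the crossings

The index $i$ is *down* at a point of $\Gamma$ if $x_i=0$, or if $x_i<1$ and the current call has an index other than $i$. A *stay* of $i$ is a maximal arc on which $i$ is down. It is *complete* if it contains a point with $v_i=1$. By Lemma 4, a stay of $i$ is complete if it ends during a call of another index, or at $\tau\ge6$ during a call of index $i$.

**Lemma 6** *Each complete stay contains at least $m$ segments other than $e,e'$, and these can be chosen distinct for different stays.*

**Proof.** By Lemma 5(a) and (c), a stay of $i$ begins during a call of index $i$, with $v_i=-1$. If $i$ is down and $x_i>0$, then $v_i=W_i=1$. So $x_i=0$ until $v_i$ first reaches $1$. By Lemma 3, this takes at least $m$ segments on which $x_i=0$ and $v_i$ increases. Such a segment belongs to a call of index $i$, and to only one stay of $i$. □

**Lemma 7** *In every round some complete stay ends.*

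**Proof.** For a state $x$, let $A=\{i:x_i=0\}$, and let $w$ be the largest $i$ with $x_i\ne2$, or $0$ if there is none. The call $(B,j)$ is enabled exactly when $B_{<j}\subseteq A$ and $w\le j$.

We first show that $\nu(A)\le\nu(B)$ at all states of round $B$. By Lemma 5(a), $A$ can gain an element only in an enabled call $(B,j)$, and that element is $j$. Before this call $B_{<j}\subseteq A\subseteq\{1,\dots,j\}$, and $\nu(A)\le\nu(B)$ by induction. These facts force $A_{<j}=B_{<j}$. So $A\subseteq B$ after the call.

Suppose now that no complete stay ends in round $B$. Then the following hold within this round.

1. No index leaves $A$ during a call of another index.
2. An enabled call $(B,j)$ ends with $x_j=0$ or with $w>j$. Indeed, if $\Delta=0$ at its end, then $x_j=0$ at $\tau=13/2$ by Lemma 5(b), and this stay cannot end. If $\Delta>0$ at its end, then by item 1 the positive term comes from an index $i>j$.
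3. The value of $w$ never decreases. It could do so only in an enabled call of index $w$, and item 2 excludes this.

From here on $A$ and $w$ refer to the state at the end of the round. We claim that

$$B_{<w}\subseteq A\quad\text{and}\quad w<k.\tag{2}$$

This is clear if $w=0$. Otherwise $x_w$ must eventually return to $2$, so there is a first later enabled call $(B',w)$. Until then no call of index less than $w$ is enabled, so no such index joins the set of zero coordinates. Hence $B'_{<w}\subseteq A$. Since $\nu(A)\le\nu(B)<\nu(B')$, we get

$$\nu(B'_{<w})\le\nu(A_{<w})\le\nu(B_{<w})\le\nu(B'_{<w}).$$

So $B_{<w}=B'_{<w}\subseteq A$. If $w=k$ this gives $B=B'$, which is false. This proves (2).

By (2), $k\in B\setminus A$, and the smallest element $j$ of $B\setminus A$ satisfies $j\ge w$. The calls of this round with indices in $B_{<j}$ come before $(B,j)$. So these coordinates were already zero when $(B,j)$ began. By item 3, all coordinates of index greater than $j$ were then equal to $2$. Thus $(B,j)$ was enabled. By items 2 and 3 it ended with $x_j=0$, and by item 1 we have $j\in A$. This is a contradiction. □

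There are $2^{k-1}$ rounds. By Lemmas 6 and 7, $\Gamma$ has at least $2^{k-1}m$ segments besides $e$ and $e'$. This contradicts the choice of $\Gamma$ and proves Proposition 2.

## 5 Lower Bounds & Complexity

**Proof of Theorem 2.** By Lemma 2 and Proposition 2, Proposition 1 applies to $K$ with $r=5k+1$ and $L=2^{k-1}m$. It gives $|S|=10k$. By (1), the number of facets is at most $d+km+42N+4k+7$. For $k\ge2$ we have $42N+4k+7\le20k2^k$. □

### 5.1 Lengths of the disjoint paths

**Corollary 1** *Suppose that $n-d\ge168$ and $d>10\log_2(n-d)$. There is a simple $d$-polytope with at most $n$ facets and an objective in general position such that, in every family of $d$ disjoint monotone paths from source to sink, all but at most $10\log_2(n-d)$ have length*

$$\Omega\!\left(\frac{(n-d)^2}{\log^2(n-d)}\right).$$

*The implied constant is absolute.*

**Proof.** Let $k$ be the largest integer with $21k2^k\le n-d$, and take $m=2^k$. Then $2\le k\le\log_2(n-d)$ and $2^k>(n-d)/(42(k+1))$. By Theorem 2, all but $10k$ of the paths have length at least $2^{2k-1}$. □

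Larman [8] proved that for $d\ge3$ the diameter of a $d$-polytope is at most $2^{d-3}n$. Any bound of the form $f(d)\,n$ for the paths of Theorem 1 must have an exponential factor.

**Corollary 2** *Let $d\ge21$, $k=\lfloor(d-1)/10\rfloor$ and $n-d\ge40k2^k$. There is a simple $d$-polytope with at most $n$ facets and an objective in general position such that every family of $d$ disjoint monotone paths from source to sink contains one of length at least $2^{k-3}(n-d)/k$.*

**Proof.** Take $m=\lfloor(n-d)/(2k)\rfloor$ in Theorem 2. Since $d>10k$, one of the paths avoids $S$. □

These bounds do not depend on source and sink being far apart. Take a pyramid over the polytope of Theorem 2, and give the apex a new objective value between those of the source and sink. The dimension and the number of facets each grow by one, and the polytope is no longer simple. It has a monotone path of length two from source to sink. Yet all but at most $10k+1$ members of any family of disjoint paths still have length at least $2^{k-1}m$.

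### 5.2 Complexity

Take $n=2d$ in Corollary 1. Every family of $d$ disjoint monotone paths then has $\Omega(d^3/\log^2d)$ vertices in total, so any algorithm that lists the paths needs at least this many steps. The algorithm of [1] stores the paths and reaches their vertices by pivoting. On these nondegenerate inputs it must store this many vertices and make this many pivots, however its augmenting paths are chosen.

Our construction needs the dimension to grow logarithmically in order to give a nearly quadratic bound. It does not decide whether the disjoint monotone paths can be superlinear in fixed dimension, or superpolynomial in general.
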